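\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\avg}{\frac1N\sum_i}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Closed-Loop Collusion for Liquidity among Many Traders}
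\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite-horizon price impact game of Micheli, Muhle-Karbe and Neuman in its mean-field scaling, and allow independent Brownian shocks to the traders' positions. Strategies may depend on the history of the signal and of all positions, and trading rates are unrestricted. We prove a folk theorem at a fixed discount rate. If there are enough traders, then every division of the central planner's surplus into bounded shares that is feasible and individually rational by a fixed margin is the payoff of an exact subgame-perfect equilibrium. The required number of traders does not depend on the size of the shocks. Closed-loop equilibria can therefore converge to the central-planner solution, even under nondegenerate idiosyncratic noise. In contrast, if such noise is present and each of the $N$ traders pays a quadratic fee with coefficient $\kappa_N\to0$, where $\kappa_N\log N\to\infty$, then all closed-loop equilibria converge to the competitive mean-field solution.
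\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A15, 91A16, 91G15, 93E20
\item[JEL Classification:] C73, D43, G11, G18
\item[Keywords:] price impact, closed-loop Nash equilibrium, folk theorem, mean-field limit
\end{description}

\section{Introduction}

Investors who act on the same signal move prices against each other. None of them accounts for the costs imposed on the rest, so together they trade more than is good for them. This effect is usually quantified with open-loop equilibria or mean-field games \cite{CL,NV}, in which nobody reacts to the conduct of an individual rival.

Micheli, Muhle-Karbe and Neuman \cite{MMN} ask how much changes when traders do react. For small price impact, they construct a linear closed-loop equilibrium and find it close to the open-loop one. They leave open whether the two solution concepts have the same many-player limit, and what the limiting model should be. The obstacle they identify is that their game has no idiosyncratic noise.

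There are good reasons to expect that such noise would settle the matter. A noisily observed individual has little influence on aggregate behaviour, and so should be immune to threats. For repeated games, this is the content of the anti-folk theorems in \cite{Green,FLP,PRU}. For diffusion games with a finite horizon and compact control sets, Lacker \cite{Lacker}, Lacker and Le Flem \cite{LL} and Djete \cite{Djete} show that nondegenerate idiosyncratic noise makes every limit of closed-loop equilibria a weak mean-field equilibrium, even for history-dependent strategies.

We show that competition for liquidity behaves in the opposite way. We add Brownian position shocks of arbitrary size $\sigma\ge0$ to the game of \cite{MMN} and study its history-dependent equilibria. Two restrictions are evident: no trader earns less than by never trading, and the average trader earns no more than under a central planner. Theorem~\ref{thm:folk} shows that, among bounded payoff profiles, \emph{these are the only restrictions that survive as $N\to\infty$}. The equilibria are exact and subgame perfect, the discount rate is fixed and arbitrary, and the result is uniform in $\sigma$. In particular, a large crowd can trade like a monopolist, and no single limiting model describes all closed-loop equilibria.

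The reason is that a market with one common price can be used to make personal payments. Suppose the crowd pushes the price up, one trader buys, and another sells the same amount. The last two orders cancel and cause no price impact. When they are reversed at a lower price, money has passed from the first trader to the second. In a large market, each trader is almost indifferent about the speed of such ``wash trades'', so they are easy to enforce. A trader whose position looks suspicious can thus be fined without hurting the group.

This mechanism needs trading between agents to be cheap, and our second result shows that a very small friction destroys it. Let $\sigma>0$, and charge each trader a fee of $\kappa_N$ times the squared trading rate. If $\kappa_N\to0$ but $\kappa_N\log N\to\infty$, then \emph{every} sequence of closed-loop equilibria converges to the competitive solution, which is the limit of the open-loop equilibria in \cite{MMN} (Theorem~\ref{thm:fee}). The convergence theorems above do not apply, since controls are unbounded and payoffs contain the product of an agent's control with the average control. Jackson and M\'esz\'aros \cite{JM} allow such products, for uniformly convex control costs and equilibria given by regular solutions of the Nash system. Fiechtner and Blanchet \cite{FB} prove convergence of affine equilibria in a trading game with private execution costs.

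The closest precursor of our folk theorem is due to Cardaliaguet and Rainer \cite{CR}. They obtain multiple limits under nondegenerate noise for ergodic payoffs, where infinitely patient players can detect any persistent deviation. Patience also sustains cooperation in the repeated trading game of \cite{CLV}, and Sugaya and Wolitzky \cite{SW} relate the patience needed in large repeated games to the precision of monitoring. Supra-competitive outcomes in two-player execution games have been observed for learning algorithms with memory \cite{KC}.

Our construction builds on three classical ideas: self-generating sets of promised values \cite{APS}, incentives through tangential movements of these values \cite{FLM}, and their continuous-time form due to Sannikov \cite{Sannikov}; see also \cite{FRZ}. That side payments help to sustain cooperation is known from \cite{Levin,HS}. Here we show that the market itself supplies such payments, fast enough to replace patience, on the whole unbounded state space. The proof of Theorem~\ref{thm:fee} uses Lacker's idea \cite{Lacker} of averaging the Girsanov densities of individual deviations.

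Three limitations should be noted. The collusive equilibria use memory, so they do not contradict the numerical evidence in \cite{MMN} that the linear feedback equilibrium converges. The number of traders required by our proof is very large. Finally, we do not settle the case of positive fees of order $1/\log N$ or smaller.

Section~\ref{sec:model} describes the game and Section~\ref{sec:results} states the results. Section~\ref{sec:comp} computes the benchmarks, and Section~\ref{sec:heur} explains the construction informally. The proofs are in Section~\ref{sec:proofs}, with the longer estimates in the appendix.

\section{Model}\label{sec:model}

\subsection{Financial Market}

Let $W^0,W^1,\dots,W^N$ be independent Brownian motions. The expected return of a risky asset follows
\begin{equation}\label{eq:signal}
d\mu_t=-\beta\mu_t\,dt+\sigma_0\,dW^0_t,\qquad \mu_0=m_0,
\end{equation}
with $\beta,\sigma_0>0$. A bar denotes the average of a vector in $\R^N$. When the agents trade at rates $u\in\R^N$, the execution price exceeds the unaffected price by
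\[
p(u)=\lambda\bar u=\eps\sum_k u_k,\qquad \lambda>0,\quad \eps:=\lambda/N .
\]
This is the mean-field scaling of \cite[Section 4.3]{MMN}. We refer to $p$ as the price.

\subsection{Agents}

The position of agent $i$ evolves as
\begin{equation}\label{eq:pos}
dX^i_t=u^i_t\,dt+\sigma\,dW^i_t,\qquad X^i_0=x_0,
\end{equation}
where $\sigma\ge0$. The shocks may represent orders from the agent's own clients. With $f(m,\xi)=m\xi-\frac\gamma2\xi^2$, the goal functional is
\begin{equation}\label{eq:J}
J^i=\limsup_{T\to\infty}\E\int_0^Te^{-\rho t}\Big(f(\mu_t,X^i_t)-p(u_t)u^i_t-\kappa (u^i_t)^2\Big)dt ,
\end{equation}
where $\gamma,\rho>0$, and $\kappa\ge0$ is a trading fee. The game of \cite{MMN} is the case $\sigma=\kappa=0$.

Write $Z=(\mu,X)$ and $\|v\|^2=\E\int_0^\infty e^{-\rho t}v_t^2\,dt$. A rate $u^i$ is \emph{admissible} if $\|u^i\|<\infty$. Since $e^{-\rho t/2}\int_0^tu^i_s\,ds$ is the convolution of $e^{-\rho t/2}u^i_t$ with $e^{-\rho t/2}$, admissibility implies
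\begin{equation}\label{eq:trans}
\|X^i\|<\infty\qquad\text{and}\qquad \lim_{T\to\infty}e^{-\rho T}\E(X^i_T)^2=0 .
\end{equation}

\subsection{Nash Equilibrium}

A \emph{play} is a weak solution of \eqref{eq:signal}--\eqref{eq:pos} with progressively measurable rates such that $\E\int_0^T|u_t|^2dt<\infty$ for all $T$. A \emph{closed-loop profile} is a progressively measurable $\R^N$-valued functional $\alpha$ of the path of $Z$ with $|\alpha(t,Z)|\le C(1+\sup_{s\le t}|Z_s|)$. The constant $C$ may depend on the profile, and hence on $N$. Agent $i$ \emph{follows} $\alpha$ in a play if $u^i_t=\alpha^i(t,Z)$.

If $\sigma>0$, then every profile generates a play, unique in law, by Girsanov's theorem \cite[Corollary 3.5.16 and Section 5.3.B]{KS}. If $\sigma=0$, we only admit profiles that are \emph{strongly solvable}: whenever some agents use given rate processes and the rest follow $\alpha$, there is a pathwise unique play.

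\begin{definition}
A profile $\alpha$ is a \emph{closed-loop Nash equilibrium} if the rates in the play it generates are admissible, and no agent $i$ obtains a larger $J^i$ in any play in which $u^i$ is admissible and all other agents follow $\alpha$. It is \emph{subgame perfect} if, for every play, every $s\ge0$ and almost every history $(Z_t)_{t\le s}$ of that play, the continuation of $\alpha$ is a closed-loop Nash equilibrium of the game started from $Z_s$.
\end{definition}

Subgame perfection thus covers histories in which any number of agents have deviated.

\section{Main Results}\label{sec:results}

Let $V^\NT$ be the payoff from never trading, and let $V^\CP$ be the supremum of $\avg J^i$ over admissible rates when $\kappa=0$. Section~\ref{sec:comp} gives explicit formulas and shows that $V^\CP>V^\NT$. We describe payoffs by the agents' \emph{shares} $s_i$ of the surplus:
\begin{equation}\label{eq:shares}
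J^i=V^\NT+s_i\,(V^\CP-V^\NT).
\end{equation}
Every closed-loop Nash equilibrium has $s_i\ge0$ for all $i$ and $\bar s\le1$. Our main result is an asymptotic converse.

\begin{theorem}[Folk Theorem]\label{thm:folk}
Let $\kappa=0$ and $\delta\in(0,1/2)$. There is $N_0$, depending only on $\delta,\rho,\beta,\gamma,\lambda$, such that the following holds for all $N\ge N_0$, $\sigma_0>0$, $\sigma\ge0$ and $m_0,x_0\in\R$. If
\[
\delta\le s_i\le 1/\delta\quad(i=1,\dots,N)\qquad\text{and}\qquad \bar s\le1-\delta,
\]
then there is a subgame-perfect closed-loop Nash equilibrium with payoffs \eqref{eq:shares}.
\end{theorem}

To describe the corresponding trading, define for $\Lambda>0$
\[
M_\Lambda=\sqrt{\frac\gamma\Lambda+\frac{\rho^2}4}-\frac\rho2,\qquad
M'_\Lambda=\frac1{\Lambda(\rho+\beta+M_\Lambda)},\qquad
U_\Lambda(m,\xi)=M'_\Lambda m-M_\Lambda\xi .
\]
Let $X^\CP$ and $X^\MF$ start from $x_0$ and move, without shocks, at the rates
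\[
u^\CP_t=U_{2\lambda}(\mu_t,X^\CP_t),\qquad u^\MF_t=U_\lambda(\mu_t,X^\MF_t).
\]
The first is the central-planner solution of \cite[Section 4.1]{MMN}. The second is the competitive mean-field solution, that is, the limit of the open-loop equilibria of \cite[Section 4.2]{MMN}.

\begin{corollary}\label{cor:planner}
Let $\kappa=0$ and fix $\sigma\ge0$ and all other parameters. For large $N$, there are subgame-perfect closed-loop Nash equilibria such that
\[
\|\bar u-u^\CP\|^2+\avg\|X^i-X^\CP\|^2\longrightarrow0\qquad(N\to\infty).
\]
\end{corollary}

A fee that disappears in the limit reverses this conclusion.

\begin{theorem}[A Vanishing Fee Restores Competition]\label{thm:fee}
Fix $\sigma>0$ and all parameters other than $N$ and $\kappa$. Let $\kappa=\kappa_N\to0$ with $\kappa_N\log N\to\infty$. Then closed-loop Nash equilibria exist for all large $N$, and every sequence of them satisfies
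\[
\|\bar u-u^\MF\|^2+\avg\|X^i-X^\MF\|^2\longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

\section{Comparison to Other Forms of Interaction}\label{sec:comp}

For $z=(m,x)\in\R^{1+N}$, write $f_i=f(m,x_i)$, $\overline{x^2}=\avg x_i^2$ and $\var(x)=\overline{x^2}-\bar x^2$. Let
\[
\cL=-\beta m\,\partial_m+\frac{\sigma_0^2}2\partial_m^2+\frac{\sigma^2}2\Delta_x-\rho,\qquad \cL^u=\cL+u\cdot\nabla_x .
\]

\subsection{No Trade}

The value of never trading solves $f_i+\cL V^\NT(m,x_i)=0$. It is
\[
V^\NT(m,\xi)=\frac{m\xi}{\rho+\beta}-\frac{\gamma\xi^2}{2\rho}-\frac{\gamma\sigma^2}{2\rho^2}.
\]

\subsection{Central Planner}

The planner's problem reduces to the single-agent problem of \cite{GP}. With $M=M_{2\lambda}$ and $M'=M'_{2\lambda}$, set
\[
V^\CP(z)=-\lambda M\bar x^2+2\lambda M'm\bar x+\frac{\lambda M'^2}{\rho+2\beta}\Big(m^2+\frac{\sigma_0^2}\rho\Big)-\frac{\lambda M\sigma^2}{\rho N}.
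\]
Using $M^2+\rho M=\gamma/(2\lambda)$, one checks that for all $u\in\R^N$,
\begin{equation}\label{eq:CP}
\bar f-\lambda\bar u^2+\cL^uV^\CP=-\lambda\big(\bar u-U_{2\lambda}(m,\bar x)\big)^2-\frac\gamma2\var(x).
\end{equation}
For $\kappa=0$ and admissible rates, It\^o's formula and \eqref{eq:trans} therefore give
\begin{equation}\label{eq:welfare}
\avg J^i=V^\CP(Z_0)-\lambda\|\bar u-U_{2\lambda}(\mu,\bar X)\|^2-\frac\gamma2\,\avg\|X^i-\bar X\|^2 .
\end{equation}
The bound $V^\CP(Z_0)$ is approached as $\chi\to\infty$ by the rates
\begin{equation}\label{eq:coop}
u_i=U_{2\lambda}(m,\bar x)-\chi(x_i-\bar x).
\end{equation}
The surplus $S(z):=V^\CP(z)-\avg V^\NT(m,x_i)$ equals
\begin{equation}\label{eq:S}
\lambda\int_0^\infty e^{-\rho t}(M'e^{-\beta t}m-M\bar x)^2dt+\frac{\gamma\var(x)}{2\rho}+\frac{\lambda M'^2\sigma_0^2}{\rho(\rho+2\beta)}+\frac{\sigma^2}\rho\Big(\frac\gamma{2\rho}-\frac{\lambda M}N\Big).
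\end{equation}
The integral is positive definite in $(m,\bar x)$ because $\beta>0$, and $\gamma/(2\rho)-\lambda M=\lambda M^2/\rho>0$. Hence $S$ is comparable to $\sigma_0^2+\sigma^2+m^2+\overline{x^2}$, with constants depending only on $\rho,\beta,\gamma,\lambda$.

\subsection{Perfect Competition}

The price $p^\MF=\lambda u^\MF$ has drift $\rho p^\MF-\mu+\gamma X^\MF$ and is driven by $W^0$ alone. Apply It\^o's formula to $e^{-\rho t}p^\MF_t(X^i_t-X^\MF_t)$. For every admissible $u^i$, this yields
\begin{equation}\label{eq:MF}
\E\int_0^\infty e^{-\rho t}\big(f(\mu,X^i)-p^\MF u^i\big)dt
=\E\int_0^\infty e^{-\rho t}\big(f(\mu,X^\MF)-p^\MF u^\MF\big)dt-\frac\gamma2\|X^i-X^\MF\|^2 .
\end{equation}
Agents who take $p^\MF$ as given thus want to track $X^\MF$, and doing so reproduces this price.

\section{Heuristics for the Collusive Equilibria}\label{sec:heur}

This section is informal and is not used in the proofs.

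The agents keep a ledger $y\in\R^N$, where $y_i$ is roughly the share of the future surplus promised to agent $i$. The ledger prescribes rates $u$. It is updated with the surprises $dX-u\,dt$ through a matrix $Y$, and its drift accounts for the payoffs already delivered. Optimality for agent $i$ determines the diagonal entry $Y_{ii}$. The other entries are free. The scheme is an equilibrium if the ledger can be kept forever in a bounded set $\cK$ of positive promises.

On the boundary of a convex set $\cK$ with outer normal $\nu$, the noise must act tangentially. Curvature then pushes the ledger outwards. To compensate, the agents must deliver a large current payoff in the direction $\nu$. In the repeated games of \cite{Sannikov}, flow payoffs are bounded, which limits the curvature that a given discount rate can support. Here wash trades of size $N$ deliver payoffs of order $N$, while they change the required entries $Y_{ii}$ only by $O(\eps N)=O(1)$.

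Wash trades are of no use in two situations. If $\nu$ is almost parallel to $(1,\dots,1)$, only total welfare matters. We make $\cK$ flat there and let the agents either cooperate or overtrade. If $\nu$ is almost parallel to the $j$-th axis, the ledger cannot give incentives to agent $j$. The others then choose the price so that agent $j$'s best response is either very profitable or is not to trade at all.

With a fee $\kappa$, a deviation of relative entropy $I$ costs the deviator at least about $\kappa\sigma^2I$. Switching to the competitive strategy has bounded cost, so its entropy is $O(1/\kappa)$. Singling out one agent among $N$ takes entropy of order $\log N$. If $\kappa\log N$ is large, this deviation therefore goes unnoticed.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:folk} and Corollary~\ref{cor:planner}}\label{sec:pf1}

Multiplying $\mu,X,u,\sigma_0,\sigma$ by a positive constant multiplies all payoffs by its square. We may thus assume $\sigma_0^2+\sigma^2=1$. Here and in Appendix~\ref{app:boundary}, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the meaning of ``$N$ large'', depend only on $\delta,\rho,\beta,\gamma,\lambda$. Constants $C_N$ may also depend on $N$. We always take $N$ large and put
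\[
\eta=N^{-1/24},\qquad \Theta(z)=1+m^2+\overline{x^2}.
\]
By \eqref{eq:S}, $S\asymp\Theta$.

\paragraph{Promised Values}
We first perturb the two benchmarks. Let $\psi=C_0+C_1m^2+\overline{x^2}$, where $\rho C_1=\rho+M'^2/(2M)$ and $\rho C_0=\rho+C_1+1$. For the rates \eqref{eq:coop}, the inequality $2\bar x(M'm-M\bar x)\le M'^2m^2/(2M)$ gives $\cL^u\psi\le-\rho\Theta-2\chi\var(x)$. Fix $\delta_1\asymp1$ with $\delta_1\psi\le\delta S/4$, and set $V^+=V^\CP-\delta_1\psi$. By \eqref{eq:CP},
\begin{equation}\label{eq:upper}
\bar f-\lambda\bar u^2+\cL^uV^+\ge\delta_1\rho\,\Theta\qquad\text{for the rates \eqref{eq:coop} with }\chi=\gamma/(4\delta_1).
\end{equation}
Next, let
\[
V^-_i=V^\NT(m,x_i)+\eta\big(1+2/\rho+m^2+x_i^2\big)+\eta^3\,\overline{x^2}.
\]
Direct differentiation shows
\begin{equation}\label{eq:lower}
f_i+\cL V_i^-\le-\rho\big(\eta(1+m^2+x_i^2)+\eta^3\overline{x^2}\big),\qquad |f_i+\cL V^-_i|\lesssim\eta(\Theta+x_i^2).
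\end{equation}
The function $\Pi=V^+-\avg V_i^-$ satisfies
\begin{equation}\label{eq:Pi}
(1-\delta/2)S\le\Pi\le S,\qquad|\cL\Pi|\lesssim\Theta,\qquad|\partial_k\Pi|\lesssim(\sqrt\Theta+|x_k|)/N,
\end{equation}
where $\partial_k=\partial/\partial x_k$. The value promised to agent $i$ by the ledger $y$ is
\[
V_i(z,y)=V_i^-(z)+y_i\Pi(z).
\]

Let $r=\delta/6$ and define the convex function
\[
F(y)=h_0(\bar y)+\sum_ih(y_i),\qquad
h_0(t)=\Big(\frac{\operatorname{dist}(t,[3r,1-r])}r\Big)^{50},\qquad
h(t)=\Big(\frac{\operatorname{dist}(t,[r,2/\delta])}r\Big)^{50}.
\]
The ledger will stay in $\cK=\{F<1\}$. On $\cK$ we have $0<y_i<2/\delta+r$ and $2r<\bar y<1$. Consequently,
\begin{equation}\label{eq:sandwich}
V_i(z,y)\ge V^\NT(m,x_i),\qquad \avg V_i(z,y)\le V^\CP(z)\lesssim1+m^2\qquad(y\in\cK).
\end{equation}

\paragraph{Ledger Dynamics}
Derivatives of $V_i$ in $z$ are taken with $y$ fixed. Define
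\[
a_i=\partial_iV_i,\qquad q_i(u)=p(u)+\eps u_i-a_i,\qquad R_i(u)=f_i-p(u)u_i+\cL^uV_i .
\]
For an $N\times N$ matrix $Y$, define $u=u(z,y,Y)$ and $b=b(z,y,Y)$ by
\begin{equation}\label{eq:ub}
q_i(u)=\Pi Y_{ii},\qquad \Pi b_i=-R_i(u)-\sigma^2(Y\nabla_x\Pi)_i,\qquad i=1,\dots,N.
\end{equation}
The first system is linear in $u$, with invertible matrix $\eps(I+\mathbf 1\mathbf 1^\top)$. So $u$ and $b$ are smooth. The ledger will follow
\begin{equation}\label{eq:ledger}
dy_t=b\,dt+Y(dX_t-u\,dt)
\end{equation}
with a piecewise constant matrix $Y$. Write $\nu=\nabla F(y)$ and $H=\nabla^2F(y)$. When all agents trade at the prescribed rates $u$, the drift of $F(y_t)$ is
\[
\cA(z,y,Y)=\nu\cdot b+\frac{\sigma^2}2\tr(Y^\top HY).
\]
The following estimate is the core of the proof. It is established in Appendix~\ref{app:boundary}.

\begin{proposition}\label{prop:boundary}
For large $N$, every $z\in\R^{1+N}$ and every $y\in\partial\cK$, there is a matrix $Y$ with
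\[
\nu^\top Y=0,\qquad \cA(z,y,Y)<0,\qquad |u(z,y,Y)|\le C_N\sqrt{\Theta(z)} .
\]
\end{proposition}

These matrices need not depend continuously on $(z,y)$, so we hold them constant on small balls. Let $\mathcal O=\R^{1+N}\times\cK$ and $D=1-F$.

\begin{lemma}\label{lem:cover}
There are open balls $B_n$, with closures in $\mathcal O$, and matrices $Y_n$, $n\in\mathbb N$, such that:
\begin{itemize}
\item[(i)] the balls are locally finite in $\mathcal O$, and the concentric balls of half the radius cover $\mathcal O$;
\item[(ii)] $|u(z,y,Y_n)|\le C_N\sqrt{\Theta(z)}$ on $B_n$, for all $n$;
\item[(iii)] $|Y_n|$, $\cA(z,y,Y_n)^+/D(y)$ and $|\nu(y)^\top Y_n|/D(y)$ are bounded, uniformly in $n$ and in $(z,y)\in B_n$ with $z$ in any given bounded set.
\end{itemize}
\end{lemma}

\begin{proof}
Since $F$ is convex with minimum $0$, we have $\nu\ne0$ near $\partial\cK$. Let $P(y)$ be the orthogonal projection onto $\nu(y)^\perp$. Take $(z^\circ,y^\circ)\in\partial\mathcal O$ and the matrix $Y^\circ=P(y^\circ)Y^\circ$ from Proposition~\ref{prop:boundary}. By continuity, there is $\varrho\in(0,1]$ such that
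\[
\cA(z,y,P(y')Y^\circ)<0,\qquad|u(z,y,P(y')Y^\circ)|\le2C_N\sqrt{\Theta(z)}
\]
whenever $(z,y)$ and $(z',y')$ lie within $2\varrho$ of $(z^\circ,y^\circ)$. Select such points, finitely many in each bounded set, whose $\varrho$-balls cover $\partial\mathcal O$.

Let $L$ be a Lipschitz constant of $F$ and $\nabla F$ on the unit neighbourhood of $\cK$. Around each $(z',y')\in\mathcal O$, take a ball of radius $\min\{1,D(y')/(2L)\}$. On this ball, $D(y')/2\le D\le3D(y')/2$.

If $(z',y')$ lies in one of the selected $\varrho$-balls, shrink the radius below $\varrho$ and assign $Y=P(y')Y^\circ$. Throughout the ball, we then have $\cA<0$ and
\[
|\nu(y)^\top Y|=|(\nu(y)-\nu(y'))^\top Y|\le D(y)|Y|.
\]
Otherwise assign $Y=0$. Then (ii) holds because the $a_i$ grow linearly in $z$. Moreover, (iii) holds because, by compactness, $D(y')$ is bounded away from zero over all such points with bounded $z'$.

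Finally, cover each compact shell $\{l\le|z|+1/D(y)\le l+1\}\subset\mathcal O$, $l\in\mathbb N$, by finitely many of the half-radius balls centred in it. The resulting family is locally finite.
\end{proof}

We can now define the strategies. Fix an initial ledger $y_0$ and an index $n$ with $(Z_0,y_0)\in B_n$. Given a continuous path $Z$, solve \eqref{eq:ledger} with $Y=Y_n$. This is an ordinary differential equation for $y_t-Y_nX_t$. When $(Z_t,y_t)$ leaves $B_n$, switch to the first index whose half-radius ball contains the current point, and continue. Put
\[
\alpha(t,Z)=u(Z_t,y_t,Y_n),
\]
where $n$ is the current index. Let $t_\infty$ be the limit of the switching times, and set $\alpha=0$ from $t_\infty$ on. By Lemma~\ref{lem:cover}(ii), $\alpha$ is a closed-loop profile with
\begin{equation}\label{eq:growth}
|\alpha(t,Z)|\le C_N(1+|Z_t|).
\end{equation}

\begin{lemma}\label{lem:viable}
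In every play, $t_\infty=\infty$ almost surely, so that $y_t\in\cK$ for all $t$. The profile $\alpha$ is strongly solvable.
\end{lemma}

\begin{proof}
Let $\hat u$ be the rates actually used. Before $t_\infty$, It\^o's formula gives
\[
d(-\log D(y_t))=\Big(\frac{\cA}D+\frac{\nu^\top Y(\hat u-\alpha)}D+\frac{\sigma^2|\nu^\top Y|^2}{2D^2}\Big)dt+\frac{\sigma\,\nu^\top Y}D\,dW_t ,
\]
where $W=(W^1,\dots,W^N)$. The path of $Z$ is bounded on $[0,T]$. By Lemma~\ref{lem:cover}(iii), on $[0,t_\infty\wedge T)$ the drift is at most a finite random multiple of $1+|\hat u_t|$, and the stochastic integrand is pathwise bounded. Hence $D(y_t)$ stays away from zero there. The coefficients of \eqref{eq:ledger} are also pathwise bounded. On $\{t_\infty\le T\}$, the point $(Z_t,y_t)$ therefore converges to a point of $\mathcal O$ as $t\uparrow t_\infty$. But only finitely many balls meet a neighbourhood of this point, and between two switches the process travels at least half the radius of the current ball. This is impossible, so $t_\infty>T$.

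Now let some agents use given rates while the others follow $\alpha$. Between switches, $(X,y)$ solves an equation with additive noise and locally Lipschitz drift. It thus has a pathwise unique solution up to $t_\infty$. By \eqref{eq:growth} and Gronwall's lemma, $\sup_{t<t_\infty\wedge T}|Z_t|$ is square integrable. The preceding argument applies again and gives $t_\infty=\infty$.
\end{proof}

\begin{proposition}[Verification]\label{prop:verif}
For every initial state $Z_0\in\R^{1+N}$ and every $y_0\in\cK$, the profile $\alpha$ is a subgame-perfect closed-loop Nash equilibrium with $J^i=V_i(Z_0,y_0)$.
\end{proposition}

\begin{proof}
Suppose agent $i$ trades at the rate $\hat u^i=\alpha^i+\Delta$ and the others follow $\alpha$. The price is then $p(\alpha)+\eps\Delta$. Consider
\[
e^{-\rho t}V_i(Z_t,y_t)+\int_0^te^{-\rho s}\big(f(\mu_s,X^i_s)-p(\hat u_s)\hat u^i_s\big)ds .
\]
By It\^o's formula, its drift is $e^{-\rho t}$ times
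\[
\big[R_i(\alpha)+\Pi b_i+\sigma^2(Y\nabla_x\Pi)_i\big]+\Delta\big[\Pi Y_{ii}-q_i(\alpha)\big]-\eps\Delta^2 .
\]
Both brackets vanish by \eqref{eq:ub}. Since $y$ is bounded, $V_i$ grows quadratically in $z$, and $\sup_{t\le T}|Z_t|^2$ is integrable. Localization and dominated convergence yield
\begin{equation}\label{eq:verif}
\E\int_0^Te^{-\rho t}\big(f(\mu,X^i)-p(\hat u)\hat u^i+\eps\Delta^2\big)dt=V_i(Z_0,y_0)-e^{-\rho T}\E V_i(Z_T,y_T).
\end{equation}
If $\hat u^i$ is admissible, then the first bound in \eqref{eq:sandwich} and \eqref{eq:trans} give $J^i\le V_i(Z_0,y_0)$.

Now let everyone follow $\alpha$, and average \eqref{eq:verif} over $i$. We have $\bar f-\lambda\bar u^2\le m^2/\gamma-\frac\gamma4\overline{x^2}$. Together with the second bound in \eqref{eq:sandwich}, this shows that $\E\int_0^Te^{-\rho t}|X_t|^2dt$ is bounded in $T$. By \eqref{eq:growth}, all rates are admissible. So the last term in \eqref{eq:verif} tends to zero by \eqref{eq:trans}, and $J^i=V_i(Z_0,y_0)$.

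Thus $\alpha$ is a Nash equilibrium. By Lemma~\ref{lem:viable}, its continuation after almost every history of any play is a profile of the same kind, started from the current ledger and index. Hence it is subgame perfect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
All initial positions are equal, so $0\le V_i^--V^\NT\lesssim\eta S$ at $Z_0$. Define $y_0$ by $V_i(Z_0,y_0)=V^\NT+s_iS$. By \eqref{eq:Pi},
\[
s_i-O(\eta)\le y_{0,i}\le\frac{s_i}{1-\delta/2}.
\]
For large $N$, this gives $y_{0,i}\in[\delta/2,2/\delta]$ and $\bar y_0\in[\delta/2,1-\delta/2]$. Hence $F(y_0)=0$, and Proposition~\ref{prop:verif} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planner}]
Apply Theorem~\ref{thm:folk} with $s_i=1-\delta_N$, where $\delta_N\to0$ slowly enough. By \eqref{eq:welfare}, both $\avg\|X^i-\bar X\|^2$ and the norm of $e:=\bar u-U_{2\lambda}(\mu,\bar X)$ tend to zero. The claim follows because
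\[
\bar X_t-X^\CP_t=\int_0^te^{-M(t-s)}(e_s\,ds+\sigma\,d\bar W_s),\qquad \bar u-u^\CP=e-M(\bar X-X^\CP),
\]
and $\bar W$ has variance $t/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fee}}

Existence is proved in Appendix~\ref{app:linear}. Let $\alpha$ be any closed-loop Nash equilibrium, and let $\PP$ be the law of its play on path space. Write $p_t=p(\alpha(t,Z))$, which is a functional of the path. We have
\[
V^\NT\le\avg J^i\le\frac{\|\mu\|^2}{2\gamma}-\frac{\|p\|^2}\lambda,
\]
so $\avg J^i$ and $\|p\|$ are bounded uniformly in $N$. Averaging \eqref{eq:MF} over $i$ and dropping the fees gives
\begin{equation}\label{eq:mono}
\lambda\|\bar u-u^\MF\|^2+\frac\gamma2\,\avg\|X^i-X^\MF\|^2\le I_N-\avg J^i,
\end{equation}
where
\[
I_N=\E\int_0^\infty e^{-\rho t}\big(f(\mu,X^\MF)-p\,u^\MF\big)dt .
\]
It suffices to find deviations whose average payoff is at least $I_N$, up to an arbitrarily small error. We first bound the size of a deviation by its cost.

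\begin{lemma}\label{lem:loss}
Let agent $i$ switch to a closed-loop strategy $\hat\alpha^i$ that vanishes after a deterministic time. Let $\QQ$ be the resulting law and $\hat J^i$ the resulting payoff. Then
\[
\kappa\,\E^\QQ\int_0^\infty e^{-\rho t}(\hat\alpha^i_t-\alpha^i_t)^2dt\le J^i-\hat J^i .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\hat\alpha^i-\alpha^i$, and let $L=\mathcal E(\sigma^{-1}\int\Delta\,dW^i)$ be the density process of $\QQ$ with respect to $\PP$. For $\pi\in(0,1)$, put
\[
\QQ^\pi=(1-\pi)\PP+\pi\QQ,\qquad\pi_t=\frac{\pi L_t}{1-\pi+\pi L_t}.
\]
By Girsanov's theorem, $\QQ^\pi$ is a play in which agent $i$ trades at the rate $(1-\pi_t)\alpha^i+\pi_t\hat\alpha^i$ and the others follow $\alpha$. On histories up to time $t$, we have $\pi_t\,d\QQ^\pi=\pi\,d\QQ$ and $(1-\pi_t)\,d\QQ^\pi=(1-\pi)\,d\PP$. By convexity, this rate is therefore admissible.

Given the path, the flow payoff is a quadratic function of the agent's own rate, with leading coefficient $-(\kappa+\eps)$. Hence the payoff under $\QQ^\pi$ is
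\[
(1-\pi)J^i+\pi\hat J^i+\pi(\kappa+\eps)\,\E^\QQ\int_0^\infty e^{-\rho t}(1-\pi_t)\Delta_t^2\,dt .
\]
This is at most $J^i$. Rearrange, divide by $\pi$, and let $\pi\downarrow0$ using monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fee}]
Fix $T,K,\chi\ge1$. Below, $o(1)$ refers to $N\to\infty$ with these three numbers fixed.

\emph{Step 1: the deviations.} Let $v^i=u^\MF-\chi(X^i-X^\MF)$ and $\Delta^i=v^i-\alpha^i$. Define
\[
\theta=T\wedge\inf\Big\{t:\int_0^tp_s^2\,ds\ge K\Big\},\qquad
\theta_i=\theta\wedge\inf\Big\{t:\int_0^t(\Delta^i_s)^2ds\ge\frac{\sigma^2}2\log N\Big\}.
\]
Agent $i$ deviates by trading at the rate $v^i$ until $\theta_i$, and not at all afterwards. Up to $\theta_i$, the resulting law agrees with $\QQ^i:=L^i_T\cdot\PP$, where
\[
L^i=\mathcal E\Big(\sigma^{-1}\int_0^{\cdot\wedge\theta_i}\Delta^i\,dW^i\Big).
\]
Under $\QQ^i$, the process $\tilde W^i=W^i-\sigma^{-1}\int_0^{\cdot\wedge\theta_i}\Delta^i\,dt$ is a Brownian motion independent of $W^0$. Let $d\zeta^i=-\chi\zeta^i\,dt+\sigma\,d\tilde W^i$ with $\zeta^i_0=0$. Until $\theta_i$, we have $X^i=X^\MF+\zeta^i$ and $v^i=u^\MF-\chi\zeta^i$. The law of $(\mu,X^\MF,\zeta^i)$ under $\QQ^i$ is Gaussian and depends on neither $N$ nor $K$. Set
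\begin{align*}
G^i_s&=\int_0^se^{-\rho t}f(\mu,X^\MF+\zeta^i)\,dt+e^{-\rho s}V^\NT(\mu_s,X^\MF_s+\zeta^i_s),\\
P^i_s&=\int_0^se^{-\rho t}p\,(u^\MF-\chi\zeta^i)\,dt .
\end{align*}
The deviation earns
\[
\hat J^i=\E^{\QQ^i}\Big[G^i_{\theta_i}-P^i_{\theta_i}-\int_0^{\theta_i}e^{-\rho t}\big(\eps\Delta^iv^i+\kappa(v^i)^2\big)dt\Big].
\]
The last integral contributes $o(1)$ uniformly in $i$, since $\eps\sqrt{\log N}\to0$ and $\kappa\to0$.

\emph{Step 2: the deviations are rarely stopped early.} By the definition of $\theta$, the variable $\sup_{s\le\theta}(|G^i_s|+|P^i_s|)$ is bounded in $L^2(\QQ^i)$, uniformly in $i$ and $N$. Thus $\avg(J^i-\hat J^i)$ is bounded. Lemma~\ref{lem:loss} gives
\[
\avg\QQ^i(\theta_i<\theta)\le\frac{2e^{\rho T}}{\sigma^2\kappa\log N}\,\avg(J^i-\hat J^i)=o(1).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dev}
\avg J^i\ge\avg\hat J^i=\avg\E^{\QQ^i}\big[G^i_\theta-P^i_\theta\big]+o(1).
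\end{equation}

\emph{Step 3: on average, the price does not react.} The definition of $\theta_i$ gives $\E(L^i_t)^l\le N^{l(l-1)/4}$ for $l\ge1$. Hence, for $t\le T$,
\[
\E(L^i_t\zeta^i_t)^2\le\big(\E(L^i_t)^3\big)^{1/2}\big(\E^{\QQ^i}(\zeta^i_t)^4\big)^{1/2}\le CN^{3/4}.
\]
Under $\PP$, both $L^i_t-1$ and $e^{\chi t}L^i_t\zeta^i_t$ are square-integrable stochastic integrals with respect to $W^i$. They are therefore orthogonal for different $i$, and
\[
\E(\bar L_T-1)^2\le N^{-1/2},\qquad\E\Big(\avg L^i_t\zeta^i_t\Big)^2\le CN^{-1/4}.
\]
Since $\int_0^\theta p^2dt\le K$, it follows that
\[
\avg\E^{\QQ^i}P^i_\theta=\E\int_0^\theta e^{-\rho t}p\,u^\MF dt+o(1),\qquad\avg\QQ^i(\theta<T)=\PP(\theta<T)+o(1).
\]

\emph{Step 4: removing the truncations.} We have $\PP(\theta<T)\le e^{\rho T}\|p\|^2/K$. Replacing $G^i_\theta$ by $G^i_T$ in \eqref{eq:dev} thus costs at most $C_{T,\chi}K^{-1/2}+o(1)$. The moments of $(\mu_t,X_t^\MF)$ are bounded in $t$. Moreover, $\zeta^i_t$ is centred, independent of this pair, and has variance at most $\sigma^2/(2\chi)$. So, with $C$ independent of $N,T,K,\chi$,
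\begin{align*}
\E^{\QQ^i}G^i_T&\ge\E\int_0^\infty e^{-\rho t}f(\mu,X^\MF)\,dt-C(\chi^{-1}+e^{-\rho T}),\\
\E\int_\theta^\infty e^{-\rho t}|p\,u^\MF|\,dt&\le C\|p\|\big(e^{-\rho T/2}+\PP(\theta<T)^{1/4}\big).
\end{align*}
Altogether,
\[
\limsup_{N\to\infty}\Big(I_N-\avg J^i\Big)\le C(\chi^{-1}+e^{-\rho T/2})+C_{T,\chi}K^{-1/4}.
\]
Let $K\to\infty$, then $T,\chi\to\infty$, and use \eqref{eq:mono}.
\end{proof}

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}

We use the conventions of Section~\ref{sec:pf1}; in particular, $N=\eta^{-24}$. Fix $z$ and $y\in\partial\cK$.

\paragraph{Reduction}
We will choose rates $u$ with $|u|\le C_N\sqrt\Theta$, a set $\mathcal I$ of agents such that $q_k(u)=0$ for $k\notin\mathcal I$, and for each $k\in\mathcal I$ a vector $\xi^k\in\R^N$ with
\[
\xi^k_k=1,\qquad\nu\cdot\xi^k=0 .
\]
Write $H_k=(\xi^k)^\top H\xi^k$. Let the $k$-th column of $Y$ be $q_k(u)\xi^k/\Pi$ for $k\in\mathcal I$, and zero otherwise. Then $\nu^\top Y=0$ and $u(z,y,Y)=u$. By \eqref{eq:ub},
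\[
-\Pi\cA=\cG(u):=\nu\cdot R(u)-\frac{\sigma^2}{2\Pi}\sum_{k\in\mathcal I}H_kq_k(u)^2 .
\]
It thus suffices to achieve $\cG(u)>0$.

Put $\ell_k=m/(\rho+\beta)-(\gamma/\rho-2\eta)x_k$. By \eqref{eq:Pi},
\begin{equation}\label{eq:grad}
\partial_kV_i=\ell_k1_{\{k=i\}}+\frac{2\eta^3x_k}N+y_i\partial_k\Pi=\ell_k1_{\{k=i\}}+O\Big(\frac{\sqrt\Theta+|x_k|}N\Big).
\end{equation}
In particular, $|a_k|\lesssim\sqrt\Theta+|x_k|$. Among rates with a given price $p$, the function $\nu\cdot R$ is affine:
\begin{equation}\label{eq:Gamma}
\nu\cdot R(u)=\nu\cdot R(0)+\sum_k\Gamma_k(p)u_k,\qquad
\Gamma_k(p)=\nu_k(\ell_k-p)+\frac{2\eta^3x_k}N\sum_i\nu_i+(\nu\cdot y)\,\partial_k\Pi .
\end{equation}
For a vector $w$, let $w^\perp$ be its restriction to $\mathcal I$ minus its mean over $\mathcal I$, extended by zero.

\begin{lemma}[Wash Trades]\label{lem:wash}
Let $u^0$ be rates with price $p$, and let $H_*>0$ satisfy $H_k\le H_*$ for $k\in\mathcal I$. There is $t\asymp N^2/H_*$ such that $u=u^0+t\,\Gamma(p)^\perp$ has the same price, has $q_k(u)=q_k(u^0)$ for $k\notin\mathcal I$, and satisfies
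\[
\cG(u)\ge\nu\cdot R(u^0)-\frac1\Pi\sum_{k\in\mathcal I}H_kq_k(u^0)^2+\frac t2|\Gamma(p)^\perp|^2 .
\]
\end{lemma}

\begin{proof}
The added trades sum to zero. They raise $\nu\cdot R$ by $t|\Gamma^\perp|^2$ and change $q_k$ by $\eps t\,\Gamma^\perp_k$. Since $\sigma^2\le1$, the curvature term in $\cG(u)$ is at most
\[
\Pi^{-1}\sum_{k\in\mathcal I}H_kq_k(u^0)^2+\Pi^{-1}H_*\eps^2t^2|\Gamma^\perp|^2.
\]
Take $t=(\inf\Pi)/(2H_*\eps^2)$, and note that $\inf\Pi\asymp1$.
\end{proof}

In each application below, $|u^0|+|p|\le C_N\sqrt\Theta$ and $H_*\gtrsim1/N$. So the bound $|u|\le C_N\sqrt\Theta$ is preserved.

\paragraph{Geometry of the Boundary}
Let $g_0=h_0'(\bar y)$ and $g_k=h'(y_k)$. These numbers are $O(1)$, and $\nu_k=g_0/N+g_k$. Also $h_0(\bar y)\lesssim|g_0|$ and $h(y_k)\lesssim|g_k|$. Define
\[
\omega=\max_{1\le k\le N}|g_k|,\qquad\tau_j=\sum_{k\ne j}|\nu_k| .
\]

\begin{lemma}\label{lem:geo}
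For all $j$ and all $\xi\in\R^N$,
\begin{align}
\max_k\nu_k-\min_k\nu_k\ge\omega,&\qquad|g_0|+\sum_{k\ne j}|g_k|\lesssim\tau_j,\label{eq:geo1}\\
\xi^\top H\xi&\lesssim\eta^{-1}\sum_k|g_k|\xi_k^2+N^{-2}\Big(\sum_k|\xi_k|\Big)^2.\label{eq:geo2}
\end{align}
\end{lemma}

\begin{proof}
We have $2r\le\bar y\le1$ and $0\le y_k\le2/\delta+r$. So a fraction at least $r/(2/\delta+r)$ of the agents have $y_k\ge r$, and hence $g_k\ge0$. Likewise, at least half have $y_k\le2/\delta$, and hence $g_k\le0$. Both groups are nonempty, which gives the first claim. In one of the groups $|\nu_k|\ge|g_0|/N$, so $|g_0|\lesssim\tau_j$. Then use $\sum_{k\ne j}|g_k|\le\tau_j+|g_0|$.

For $s\ge0$ we have $s^{48}\le\eta^{-1}s^{49}+\eta^{48}$. Hence $h''(y_k)\lesssim\eta^{-1}|g_k|+N^{-2}$. Since $H=\operatorname{diag}(h''(y_k))+N^{-2}h_0''(\bar y)\mathbf 1\mathbf 1^\top$, the bound \eqref{eq:geo2} follows.
\end{proof}

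Let $e_k$ be the unit vectors and $A=\sqrt\Theta+\max_k|x_k|$. The following three cases are exhaustive.

\paragraph{Case 1: $\omega\le\eta^2/N$.}
Here $\sum_kh(y_k)\lesssim\eta^2$, so $h_0(\bar y)=1-O(\eta^2)$ and $|g_0|\asymp1$. Thus $\nu_k=(g_0/N)(1+O(\eta^2))$ for all $k$. Let $\mathcal I$ contain all agents, and take $\xi^k=e_k-(\nu_k/\nu_l)e_l$ for any $l\ne k$. By \eqref{eq:geo2}, $H_k\lesssim\eta/N$.

Consider rates with $|u_k|\lesssim\sqrt\Theta+|x_k|$. By \eqref{eq:lower}, \eqref{eq:Pi} and \eqref{eq:grad}, both $q_k^2$ and $|R_k|$ are $O(\Theta+x_k^2)$. Therefore
\[
\cG(u)=g_0\bar R(u)+O(\eta\Theta),\qquad
\bar R(u)=\bar f-\lambda\bar u^2+\cL^uV^+-(1-\bar y)\cL^u\Pi .
\]
If $g_0>0$, then $\bar y=1-O(\eta^2)$, and the rates in \eqref{eq:upper} give $\bar R\gtrsim\Theta$. If $g_0<0$, take $u_k=C_2\sqrt\Theta$ for all $k$. Then $\bar R\le(-\lambda C_2^2+O(1+C_2))\Theta\le-\Theta$ for a large constant $C_2$. In both cases, $\cG(u)>0$ for large $N$.

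\paragraph{Case 2: $\omega>\eta^2/N$, and $\tau_k\ge\eta^5$ for all $k$.}
Let $\mathcal I$ contain all agents, and take
\[
\xi^k=e_k-\frac{\nu_k}{\tau_k}\sum_{l\ne k}\sgn(\nu_l)\,e_l .
\]
Note that $N^{-2}\le\omega$ and $\nu_k^2\lesssim\omega^2+N^{-2}\lesssim\omega$. Lemma~\ref{lem:geo} gives
\[
H_k\lesssim\eta^{-1}\omega+\eta^{-1}\nu_k^2/\tau_k+N^{-2}+\nu_k^2/\tau_k^2\lesssim\eta^{-10}\omega .
\]
So we may take $H_*\asymp\eta^{-10}\omega$.

By \eqref{eq:Gamma}, $\Gamma(-A)-\Gamma(A)=2A\nu$. By \eqref{eq:geo1}, $|\nu^\perp|\ge\omega/\sqrt2$. Hence $|\Gamma(p)^\perp|\ge A\omega/\sqrt2$ for at least one of the two prices $p=\pm A$. Choose this price and let $u^0_k=p/\lambda$ for all $k$. Then $q_k(u^0)^2$ and $|R_k(u^0)|$ are $O(A^2)$. Also $\sum_k|\nu_k|\lesssim1+N\omega\lesssim\eta^{-2}N\omega$.

The first two terms in Lemma~\ref{lem:wash} are therefore $O(\eta^{-10}N\omega A^2)$. The third is at least a constant times
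\[
\frac{N^2}{\eta^{-10}\omega}\,A^2\omega^2=\eta^{-14}N\omega A^2 .
\]
So $\cG(u)>0$ for large $N$.

\paragraph{Case 3: $\tau_j<\eta^5$ for some $j$.}
By \eqref{eq:geo1}, $|g_0|+\sum_{k\ne j}|g_k|\lesssim\eta^5$. Hence $h(y_j)=1-O(\eta^5)$ and $|\nu_j|\asymp1$. Let $\mathcal I=\{k:k\ne j\}$ and $\xi^k=e_k-(\nu_k/\nu_j)e_j$. We must now ensure $q_j(u)=0$. Since $|g_k|\le|\nu_k|+O(\eta^5/N)$, the bound \eqref{eq:geo2} gives
\begin{equation}\label{eq:Hk}
H_k\lesssim\eta^{-1}|\nu_k|+\eta^4/N\quad(k\ne j),\qquad\sum_{k\ne j}H_k\lesssim\eta^4 .
\end{equation}

\emph{Case 3a: $\nu_j>0$, so agent $j$ is rewarded.} Take
\[
u_j=\frac A\eps,\qquad u_k=\frac{a_j-2A}{\eps(N-1)}=O(A)\quad(k\ne j).
\]
Then $p=a_j-A$ and $q_j=0$. By \eqref{eq:grad},
\[
R_j=u_j(a_j-p)+O(A^2)=NA^2/\lambda+O(A^2),
\]
while $q_k^2$ and $|R_k|$ are $O(A^2)$ for $k\ne j$. Thus $\cG(u)=\nu_jNA^2/\lambda+O(A^2)>0$.

\emph{Case 3b: $\nu_j<0$, so agent $j$ is punished.} Now $y_j=O(\eta^5)$, and hence $\nu\cdot y=O(\eta^5)$. Put
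\[
\Theta_j=1+m^2+x_j^2,\qquad B^2=\Theta+x_j^2,\qquad\Sigma=\eta\Theta_j+\eta^3\overline{x^2},\qquad Q=\sum_{k\ne j}|\nu_k|x_k^2 .
\]
We will use the elementary bounds $\eta^3B^2\le\Sigma$ and $B^2/\Theta\le\Theta_j$. Take
\[
u^0_j=0,\qquad u^0_k=\frac{a_j}{\eps(N-1)}\quad(k\ne j).
\]
Then $p=a_j$ and $q_j=0$. By \eqref{eq:grad}, $p^2\lesssim\Theta_j+N^{-2}\overline{x^2}\le B^2$.

For agent $j$, \eqref{eq:lower} and \eqref{eq:grad} give
\[
R_j(u^0)\le-\rho\Sigma+O\big(\eta^3|p|(\overline{x^2})^{1/2}+\eta^5B^2\big)\le-\rho\Sigma+O(\eta\Sigma),
\]
where we used $\eta^3|p|(\overline{x^2})^{1/2}\le\eta^2p^2+\eta^4\overline{x^2}$. For $k\ne j$,
\[
|R_k(u^0)|\lesssim B^2+B|x_k|+\eta x_k^2\lesssim\eta^{-1}B^2+\eta x_k^2,\qquad q_k(u^0)^2\lesssim B^2+x_k^2 .
\]
Apply Lemma~\ref{lem:wash} with $H_*\asymp1$, and use \eqref{eq:Hk} and $\tau_j<\eta^5$. For some $c\asymp1$, and with $\Gamma=\Gamma(p)$, we obtain
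\begin{equation}\label{eq:punish}
\cG(u)\ge c\,\Sigma+cN^2|\Gamma^\perp|^2-O\Big(\eta\Sigma+\Big(\eta+\frac1{\eta\Theta}\Big)Q\Big).
\end{equation}

It remains to bound $Q$, which accounts for other agents with very large positions. From now on, all vectors are indexed by $k\ne j$. Let $\Gamma'_k=\nu_k(\ell_k-p)$. By \eqref{eq:Gamma} and \eqref{eq:Pi},
\[
|\Gamma_k-\Gamma'_k|\lesssim\eta^3(\sqrt\Theta+|x_k|)/N,\qquad\text{so}\qquad|\Gamma-\Gamma'|\lesssim\eta^3B/\sqrt N .
\]
By Markov's inequality, at least half of the agents $k\ne j$ have both $|\nu_k|\lesssim\eta^5/N$ and $|x_k|\lesssim\sqrt\Theta$. These agents have $|\Gamma_k|\lesssim\eta^3B/N$. Restricting the constant vector $\Gamma-\Gamma^\perp$ to them shows that $|\Gamma-\Gamma^\perp|\lesssim|\Gamma^\perp|+\eta^3B/\sqrt N$. Consequently,
\[
|\Gamma'|\lesssim|\Gamma^\perp|+\eta^3B/\sqrt N .
\]
The definition of $\ell_k$ gives $|x_k|\lesssim|\ell_k-p|+B$, and hence $x_k^2\lesssim|x_k||\ell_k-p|+B^2$. By the Cauchy--Schwarz inequality,
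\[
Q\lesssim\sqrt{N\Theta}\,|\Gamma'|+\eta^5B^2\lesssim\sqrt{N\Theta}\,|\Gamma^\perp|+\eta^3B^2 .
\]
It follows that
\[
\Big(\eta+\frac1{\eta\Theta}\Big)Q\lesssim\eta^{-1}\sqrt{N\Theta}\,|\Gamma^\perp|+\eta^4B^2+\eta^2\Theta_j\lesssim\eta^{-1}\sqrt{N\Theta}\,|\Gamma^\perp|+\eta\Sigma .
\]
By Young's inequality, the term $cN^2|\Gamma^\perp|^2$ in \eqref{eq:punish} absorbs the first summand, up to an error
\[
O\big(\Theta/(\eta^2N)\big)=O(\eta^{22}\Theta)=O(\eta\Sigma).
\]
Hence $\cG(u)\ge(c-O(\eta))\Sigma>0$. This proves Proposition~\ref{prop:boundary}. \qed

\subsection{Existence of Equilibria in Theorem~\ref{thm:fee}}\label{app:linear}

As in \cite{MMN}, we combine a linear ansatz with the implicit function theorem. Let $\xi_i=x_i-\bar x$, and look for rates and value functions
\[
u_i=U-\chi\xi_i,\qquad V_i=G+P\xi_i-\frac a2\xi_i^2+\text{const}.
\]
Here $U$ and $P$ are linear forms in $(m,\bar x)$, $G$ is a quadratic form in $(m,\bar x)$, and $a,\chi$ are scalars. A prime denotes $\partial_{\bar x}$, and $\mathcal D=U\partial_{\bar x}-\beta m\partial_m-\rho$.

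Agent $i$'s Hamiltonian is strictly concave in $u_i$. The first-order condition $\partial_iV_i=\lambda U+(2\kappa+\eps)u_i$ reads
\[
(\lambda+2\kappa)U-P=\frac{G'-P-\lambda U}N,\qquad(2\kappa+\eps)\chi=\Big(1-\frac1N\Big)a-\frac{P'}N .
\]
The second-order terms of the HJB equation only determine the constant in $V_i$. Comparing powers of $\xi_i$ in the remaining terms gives
\begin{gather*}
\chi a-\kappa\chi^2+\frac{\rho a}2=\frac\gamma2,\qquad
m-\gamma\bar x+\mathcal DP+\frac\chi N(G'-P-\lambda U)=0,\\
f(m,\bar x)-(\lambda+\kappa)U^2+\mathcal DG=0 .
\end{gather*}
Substitute $\chi=\tilde\chi/\sqrt\kappa$ and $a=\sqrt\kappa\,\tilde a$, and divide the second first-order equation by $\sqrt\kappa$. This yields nine polynomial equations in nine unknowns. They depend polynomially on the parameters $\sqrt\kappa$ and $1/(N\kappa)$, which both tend to zero. At zero, the system becomes
\[
P=\lambda U,\quad m-\gamma\bar x+\mathcal DP=0,\quad f-\lambda U^2+\mathcal DG=0,\quad\tilde a=2\tilde\chi,\quad\tilde\chi\tilde a-\tilde\chi^2=\gamma/2 .
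\]
With $U=c_1m-c_2\bar x$, the first two equations reduce to $\lambda c_2(c_2+\rho)=\gamma$ and $\lambda c_1(c_2+\beta+\rho)=1$. They have the nondegenerate solution $U=U_\lambda$. On quadratic forms, $\mathcal D$ then has the nonzero eigenvalues $-(2c_2+\rho)$, $-(c_2+\beta+\rho)$ and $-(2\beta+\rho)$, so the third equation determines $G$. The last two equations have the nondegenerate solution $\tilde\chi=\sqrt{\gamma/2}$. The Jacobian is thus block triangular and invertible. For large $N$, the implicit function theorem gives a solution with $c_2,\chi>0$.

Suppose that agent $i$ uses any admissible rate and the others use these feedback rules. The average position of the others reverts at the rate $((N-1)c_2+\chi)/N>0$, and their deviations from this average revert at the rate $\chi$. Hence all rates are admissible. The same is true when everyone follows the feedback rules. By \eqref{eq:trans}, $e^{-\rho T}\E V_i(Z_T)\to0$. It\^o's formula and the HJB equation now give $J^i\le V_i(Z_0)$, with equality for the feedback rule. So these rules form a closed-loop Nash equilibrium. \qed

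\begin{thebibliography}{99}\small
\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990).
\bibitem{CL} P.~Cardaliaguet and C.-A.~Lehalle. Mean field game of controls and an application to trade crowding. \emph{Math. Financ. Econ.} 12 (2018).
\bibitem{CR} P.~Cardaliaguet and C.~Rainer. An example of multiple mean field limits in ergodic differential games. \emph{NoDEA} 27 (2020).
\bibitem{CLV} B.~Carlin, M.~Lobo and S.~Viswanathan. Episodic liquidity crises: cooperative and predatory trading. \emph{J. Finance} 62 (2007).
\bibitem{Djete} M.~F.~Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. arXiv:2108.02992.
\bibitem{FRZ} Z.~Feinstein, B.~Rudloff and J.~Zhang. Dynamic set values for nonzero sum games with multiple equilibriums. arXiv:2002.00449.
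\bibitem{FB} L.-B.~Fiechtner and J.~Blanchet. Strategic index reconstitution: differential games, closed-loop equilibria and mean-field dynamics. arXiv:2609.15901.
\bibitem{FLM} D.~Fudenberg, D.~Levine and E.~Maskin. The folk theorem with imperfect public information. \emph{Econometrica} 62 (1994).
\bibitem{FLP} D.~Fudenberg, D.~Levine and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econ. Theory} 79 (1998).
\bibitem{GP} N.~G\^arleanu and L.~H.~Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econ. Theory} 165 (2016).
\bibitem{Green} E.~Green. Noncooperative price taking in large dynamic markets. \emph{J. Econ. Theory} 22 (1980).
\bibitem{HS} J.~Harrington and A.~Skrzypacz. Collusion under monitoring of sales. \emph{RAND J. Econ.} 38 (2007).
\bibitem{JM} J.~Jackson and A.~R.~M\'esz\'aros. Quantitative convergence for displacement monotone mean field games of controls. arXiv:2507.17014.
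\bibitem{KS} I.~Karatzas and S.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.
\bibitem{KC} C.~S.~Koulouris and C.~Campajola. Memory-induced supra-competitive outcomes between deep reinforcement learning agents in optimal trade execution. arXiv:2605.20348.
\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{LL} D.~Lacker and L.~Le Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.} 33 (2023).
\bibitem{Levin} J.~Levin. Relational incentive contracts. \emph{Amer. Econ. Rev.} 93 (2003).
\bibitem{MMN} A.~Micheli, J.~Muhle-Karbe and E.~Neuman. Closed-loop Nash competition for liquidity. \emph{Math. Finance} 33 (2023). arXiv:2112.02961.
\bibitem{NV} E.~Neuman and M.~Vo\ss. Trading with the crowd. \emph{Math. Finance} 33 (2023).
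\bibitem{PRU} M.~Pai, A.~Roth and J.~Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.
\bibitem{Sannikov} Y.~Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75 (2007).
\bibitem{SW} T.~Sugaya and A.~Wolitzky. Repeated games with many players. Manuscript, 2026.
\end{thebibliography}

\end{document}
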